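\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof of the bias formula for covariance estimation from compressive measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Pourkamali-Anaraki's formula for the expected sample covariance matrix of randomly projected data. The formula is proved in its full generality: the data are arbitrary, and the projection matrix $\R$ has i.i.d.~zero-mean entries with a finite fourth moment. The proof rests on one observation. An entry of $\R\R^T$ becomes constant when it is averaged over just one of the rows of $\R$ that define it. Distinct entries are therefore uncorrelated, and the formula can be read off from two scalar variances. No quartic expression is expanded. The same argument applies to sparse projections whose entries are dependent within each row.
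\end{abstract}

\section{Introduction}\label{intro}
Random projections allow a sensor to store or transmit a few linear measurements in place of a high-dimensional data sample. The covariance structure of the data survives this compression, but in a distorted form. Pourkamali-Anaraki~\cite{Source} determined the distortion exactly. In expectation, a suitably scaled covariance matrix of the projected data equals the true one plus a multiple of its diagonal and a multiple of the identity. This is the main theorem of~\cite{Source}, and it leads directly to an unbiased estimator.

In this paper, we prove that theorem by looking at the rows of the projection matrix and working with covariances instead of raw moments. The proof differs from the existing ones in three ways: (i) one conditioning step replaces the enumeration of index patterns in fourth-order products; (ii) all measurements of a sample are handled together, with no separate formula for a single measurement; and (iii) the only variances to be computed are those of a square and of a product of two independent variables.

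Section~\ref{Preliminaries} fixes the setting and reviews earlier proofs. Section~\ref{CovEstimator} recalls the estimator that the theorem justifies. The theorem and its proof are in Section~\ref{Proof}, which uses no result from the literature or from the other sections.

\section{Preliminaries}\label{Preliminaries}
\subsection{Notation}
Bold letters denote column vectors (lower case) and matrices (upper case), and $\I_{p\times p}$ is the identity. We write $\tr(\C)$ for the trace of $\C$ and $\diag(\C)$ for the diagonal matrix with the same diagonal as $\C$. The symbol $\delta_{kl}$ equals $1$ if $k=l$ and $0$ otherwise. For a random vector $\y$, we set $\Cov(\y)=\E[\y\y^T]-\E[\y]\E[\y]^T$.

\subsection{Problem formulation}
Fix data samples $\x_1,\ldots,\x_n\in\RR^p$, with sample covariance matrix
\[
\C_n=\frac1n\sum_{i=1}^n\x_i\x_i^T .
\]
The sample $\x_i$ is observed through $\R_i^T\x_i\in\RR^m$, where $\R_i\in\RR^{p\times m}$ is a known random matrix. Its entries are i.i.d.~with mean zero, second moment $\mu_2>0$, fourth moment $\mu_4<\infty$, and kurtosis $\kappa=\mu_4/\mu_2^2-3$. Their distribution need not be symmetric. The problem is to find the expectation of
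\begin{equation}\label{eq:Chat}
\widehat{\C}_n=\frac{1}{(m^2+m)\mu_2^2}\cdot\frac1n\sum_{i=1}^n\R_i\R_i^T\x_i\x_i^T\R_i\R_i^T .
\end{equation}

\subsection{Relation to prior work}\label{PriorWork}
The result proved here is Theorem~1 of~\cite{Source}, which extends a calculation for the spiked covariance model~\cite{ICML}. The proof in~\cite{Source} computes $\E[\mathbf{c}_k\mathbf{c}_l^T]$ for all columns $\mathbf{c}_k,\mathbf{c}_l$ of $\R\R^T$. It sorts the entries of these matrices into six classes, evaluates a quartic expression for each class, and reassembles the results. For symmetric distributions, Kab\'an~\cite{Kaban} obtained an equivalent matrix identity in work on compressive regression. For sparse Rademacher entries, the identity is equivalent to the variance formula for inner products of Li, Hastie and Church~\cite{Li}.

The shortest earlier route known to us splits $\R\R^T=\sum_j\rr_j\rr_j^T$ over the columns of $\R$. It separates the $m(m-1)$ products of different columns from the $m$ products of equal columns. For a single column $\rr$, it checks
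\begin{equation}\label{eq:tensor}
\E[r_ar_br_cr_d]=\mu_2^2\left(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+\kappa\,\delta_{ab}\delta_{bc}\delta_{cd}\right)
\end{equation}
over the patterns of equal indices, and then sums against $x_bx_c$. This method is standard; see~\cite[Lemma~B.1]{GaoSener} and~\cite[Lemma~9]{Shestakov} for calculations of this type for the trace. One can replace~\eqref{eq:tensor} by expanding $\E[(\rr^T\x)^4]$ and taking its Hessian in $\x$, as is done in independent component analysis~\cite{Arora,HsuKakade}. Both versions need a fourth-order formula for one column, a conversion of that formula to matrix form, and a passage from one column to $m$ columns. The proof below needs none of these steps.

Its ingredients are classical. The conditioning step is the one behind the orthogonality in Hoeffding's decomposition of $U$-statistics~\cite{Hoeffding}. It is also well known that the distinct entries of a Wishart matrix with identity scale are uncorrelated, and similar cancellations drive the variance calculations for sketches in~\cite{AMS,Weinberger}. Our contribution is to derive the whole theorem from that one step.

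\section{The unbiased covariance estimator}\label{CovEstimator}
\subsection{Compressive covariance estimation}
Theorem~\ref{thm:main} in Section~\ref{Proof} states that
\[
\E[\widehat{\C}_n]=\C_n+\frac{\kappa}{m+1}\diag(\C_n)+\frac{1}{m+1}\tr(\C_n)\I_{p\times p}.
\]
To remove the last two terms, put $q=m+1+\kappa$. Taking the diagonal and the trace gives
\[
\E[\diag(\widehat{\C}_n)]=\frac{q\diag(\C_n)+\tr(\C_n)\I_{p\times p}}{m+1},
\qquad
\E[\tr(\widehat{\C}_n)]=\frac{q+p}{m+1}\tr(\C_n).
\]
If $q>0$, it follows that $\widehat{\C}_n-\frac{\kappa}{q}\diag(\widehat{\C}_n)$ has mean $\C_n+\frac1q\tr(\C_n)\I_{p\times p}$. Hence
\[
\widehat{\boldsymbol{\Sigma}}_n=\widehat{\C}_n-\frac{\kappa}{q}\diag(\widehat{\C}_n)-\frac{m+1}{q(q+p)}\tr(\widehat{\C}_n)\I_{p\times p}
\]
has mean $\C_n$. This is the estimator of~\cite{Source}. Since $\kappa\geq-2$, it is defined unless $m=1$ and $\kappa=-2$. Theorem~\ref{thm:main} itself holds in that case too.

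\subsection{Covariance estimation via sparse random projections}\label{Sparse}
The sparse projections used in~\cite{Source,Li} have independent entries equal to $+1$ or $-1$ with probability $\frac1{2s}$ each, and to $0$ otherwise. The formulas above apply with $\mu_2=1/s$ and $\kappa=s-3$.

Another common design chooses the rows of $\R_i$ independently, each with exactly $d$ independent random signs in uniformly random positions and zeros elsewhere~\cite{Weinberger,KaneNelson}. For $1\leq d<m$ the columns are dependent, so this design lies outside the hypotheses of~\cite{Source}. Remark~\ref{rem:rows} shows that our proof covers it, with $\mu_2=d/m$ and with $\kappa$ replaced by $-2$. For $d=1$, this recovers the variance formula for feature hashing in~\cite{Weinberger}.

\section{Theoretical results}\label{Proof}
\begin{thm}[{\cite[Theorem~1]{Source}}]\label{thm:main}
Let $\x_1,\ldots,\x_n\in\RR^p$ be fixed, and let $\C_n=\frac1n\sum_{i=1}^n\x_i\x_i^T$. Suppose that each $\R_i\in\RR^{p\times m}$ has i.i.d.~zero-mean entries with second moment $\mu_2>0$, finite fourth moment $\mu_4$, and kurtosis $\kappa=\mu_4/\mu_2^2-3$. Then the matrix $\widehat{\C}_n$ in~\eqref{eq:Chat} satisfies
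\begin{equation}\label{eq:main}
\E[\widehat{\C}_n]=\C_n+\frac{\kappa}{m+1}\diag(\C_n)+\frac{1}{m+1}\tr(\C_n)\I_{p\times p}.
\end{equation}
\end{thm}

\begin{proof}
Both sides are averages over $i$ and are unchanged when the $\R_i$ are rescaled, so we may take $n=1$ and $\mu_2=1$. Let $\uu_1^T,\ldots,\uu_p^T$ be the rows of $\R=(r_{kj})$, and put
\[
g_{kl}=g_{lk}=\uu_k^T\uu_l,\qquad \y=\R\R^T\x,\qquad\text{so that}\quad y_k=\sum_{l=1}^p g_{kl}x_l .
\]
Since $g_{kl}$ is the sum of the $m$ independent terms $r_{kj}r_{lj}$,
\begin{equation}\label{eq:var}
\Var(g_{kl})=m\quad(k\neq l),\qquad \Var(g_{kk})=m(\mu_4-1)=m(\kappa+2).
\end{equation}

Averaging $g_{kl}$ over $\uu_k$, with the other rows held fixed, gives the constant $m\delta_{kl}$. Hence $\E[\y]=m\x$, and $g_{kl}$ is uncorrelated with every $g_{ab}$ that does not involve $\uu_k$. Of two different sets $\{k,l\}$ and $\{a,b\}$, one contains an index that the other lacks. So \emph{the variables $g_{kl}$, $k\leq l$, are pairwise uncorrelated.}

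For $k\neq l$, the sums $y_k$ and $y_l$ share only the variable $g_{kl}$, with coefficients $x_l$ and $x_k$. Thus~\eqref{eq:var} gives
\[
\Cov(y_k,y_l)=m\,x_kx_l\quad(k\neq l),\qquad
\Var(y_k)=m(\kappa+2)x_k^2+m\sum_{l\neq k}x_l^2 ,
\]
that is,
\[
\Cov(\y)=m\left(\x\x^T+\kappa\diag(\x\x^T)+\tr(\x\x^T)\I_{p\times p}\right).
\]
Adding $\E[\y]\E[\y]^T=m^2\x\x^T$ gives $\E[\y\y^T]$, and dividing by $m^2+m$ gives~\eqref{eq:main}.
\end{proof}

The assumption $m<p$ made in~\cite{Source} was not needed. Independence within a row can also be dropped.

\begin{rem}\label{rem:rows}
Suppose only that the rows of each $\R_i$ are independent and satisfy
\[
\E[\uu_k]=\mathbf{0},\qquad \E[\uu_k\uu_k^T]=\mu_2\I_{m\times m},\qquad \Var(\uu_k^T\uu_k)=m\mu_2^2(\kappa+2),
\]
where the last equation now defines the finite constant $\kappa$. Then~\eqref{eq:main} still holds. Indeed, independence within a row was used only for~\eqref{eq:var}. With $\mu_2=1$, the second variance there is now a hypothesis, and the first follows by averaging over $\uu_k$:
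\[
\Var(g_{kl})=\E\left[\uu_l^T\,\E[\uu_k\uu_k^T]\,\uu_l\right]=\E[\uu_l^T\uu_l]=m\qquad(k\neq l).
\]
In the second design of Section~\ref{Sparse}, the random signs give $\E[\uu_k]=\mathbf{0}$ and $\E[\uu_k\uu_k^T]=\frac dm\I_{m\times m}$. Moreover $\uu_k^T\uu_k=d$ is constant, so $\kappa=-2$.
\end{rem}

\section{Conclusions}
The bias formula for compressive covariance estimation follows from the fact that the distinct entries of $\R\R^T$ are uncorrelated. This also explains the shape of the formula. The factor $m^2+m$ combines $m^2$ from the mean of the projected sample with $m$ from the single entry that two rows of a symmetric matrix share. The trace term collects the variances along a row of $\R\R^T$. The kurtosis enters only through the fluctuation of the row lengths of $\R$, which is why it affects only the diagonal.

\end{document}
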